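# An additive approximation scheme for the quadratic assignment problem with random distances and arbitrary bounded flows

Claude

*Autonomous unpublished manuscript*

**Abstract.**
We study a family of valid inequalities for the quadratic assignment polytope, written with additional variables and separable in polynomial time. Flows and distances lie in $[-1,1]$ and linear costs in $[-n,n]$. Suppose that the distance matrix is symmetric with independent, identically distributed entries, and fix $\varepsilon>0$. We prove that, with probability tending to 1, the relaxation is within $\varepsilon n^2$ of the optimum simultaneously for all flows and linear costs, even those chosen after seeing the distances. The bound and a permutation within $\varepsilon n^2$ of it are computed in time $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. In particular, for almost every graph, the edit distance to any other graph of the same order has a polynomial-time additive approximation scheme. For arbitrary distances and small fixed $\varepsilon$, every semidefinite relaxation with this guarantee has size $n^{\Omega(\log n)}$ for infinitely many $n$.

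**Key words:** quadratic assignment problem, polytope, lower bounds, separation problem, semidefinite programming, graph matching.

## 1. Introduction, notations

In its flow-distance form, the quadratic assignment problem (QAP) asks for

$$OPT=\min_{\sigma}\ cost(\sigma),\qquad cost(\sigma)=\sum_{i=1}^n c_{i\sigma(i)}+\sum_{i\ne h}a_{ih}\,b_{\sigma(i)\sigma(h)},$$

where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$. The matrix $A=(a_{ih})$ holds the flows between facilities, $B=(b_{jl})$ the distances between locations, and $c$ the placement costs. We call an instance *normalized* if $A$ and $B$ have zero diagonals, $B$ is symmetric, $|a_{ih}|\le1$, $|b_{jl}|\le1$ and $|c_{ij}|\le n$. An example is the edit distance between two graphs on $n$ vertices: the least number of edges to add or delete to make them isomorphic.

Let $x$ be the matrix of a permutation and let $y_{ij\,hl}=x_{ij}x_{hl}$. The convex hull of the points $(x,y)$ is the quadratic assignment polytope $P_n$. Billionnet, Elloumi and Faye, in *The quadratic assignment polytope*, show that the equations of the linearization of Adams and Johnson (1994) describe its affine hull. They also give exponentially many facets $I_C$, $I_L$ with a polynomial separation algorithm. They end by asking what such results bring to the solution of QAP, or at least to its lower bounds. We consider the following form of this question: can a polynomially separable family of valid inequalities give a bound close to the optimum?

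Classical bounds do not do so, even on random data. If flows and distances are independent and uniform on $[0,1]$, the optimum is asymptotic to $n^2/4$ (Burkard and Fincke 1983; Frenk, van Houweninge and Rinnooy Kan 1985). The bound of Gilmore (1962) and Lawler (1963) pairs increasing flows with decreasing distances, so it is asymptotic to $n^2\int_0^1t(1-t)\,dt=n^2/6$. Li, Pardalos, Ramakrishnan and Resende (1994) document the difficulty of improving it. For independent cost coefficients, Dyer, Frieze and McDiarmid (1986) show that certain branch-and-bound algorithms using linear programming usually take more than exponential time.

An error of $\varepsilon n^2$ is attainable in quasi-polynomial time. Arora, Frieze and Kaplan (2002) obtain time $n^{O(\varepsilon^{-2}\log n)}$, and Yoshida and Zhou (2014) obtain such a guarantee from the hierarchy of Sherali and Adams (1990). Dahan, Grohe, Neuen and Novotny (2026) replace $\log n$ by a VC dimension. For a random graph, this dimension is still of order $\log n$.

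When the flows depend on random distances, the problem contains random graph matching. Babai, Erdős and Selkow (1980) prove that almost every graph can be tested for isomorphism with any other graph in polynomial time. Ding and Li (2023) recover the hidden permutation exactly, in polynomial time, when independent noise leaves any constant correlation between two dense random graphs. For Gaussian matrices, Li (2025) also allows adversarial changes inside a principal submatrix of order $n/\mathrm{polylog}\,n$.

In this paper, we replace the factor $\log n$ of Arora, Frieze and Kaplan by $\log(1/\varepsilon)$ when the distances are random, with no assumption on the flows beyond normalization. Section 3 describes the inequalities and their separation. Section 4 bounds the gap and rounds the solution (Theorem 1). The distances need only be independent, with an expectation of nuclear norm $O(n)$. This covers Euclidean or Manhattan distances with bounded independent noise.

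To our knowledge, this is the first polynomial-time lower bound proved to reach $(1-\varepsilon)OPT$, for each fixed $\varepsilon$, on the uniform instances above. It also gives an approximate version of the theorem of Babai, Erdős and Selkow, and approximate recovery in graph matching when an adversary changes a small constant fraction of all pairs. Section 5 shows that some assumption on the distances is necessary (Theorem 2).

The proof has two main steps. Conditioning on a bounded number of assignments confines the relevant part of a relaxed solution to a small fraction of the $n^2$ variables $x_{ij}$. Matrices with such a small support have too few degrees of freedom to exploit a random distance matrix.

Several ingredients are borrowed:

- fixing a few vertices to strengthen a spectral argument, from Alon, Krivelevich and Sudakov (1998), and the use of boundedly many seeds in graph matching, from Ding and Li (2023);
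- reducing correlations by conditioning, from Barak, Raghavendra and Steurer (2011) and Raghavendra and Tan (2012);
- truncating singular values, from the noncommutative Grothendieck inequality (see Naor, Regev and Vidick 2014);
- the net argument for restricted isometries, from Baraniuk, Davenport, DeVore and Wakin (2008).

We use the following notations.

A *cell* is a pair $e=(i,j)$, with row $i$ and column $j$. A *line* is the set of cells of one row or one column. A *partial assignment* is a set of cells meeting each line at most once.

An $n\times n$ matrix is also viewed as a vector indexed by the cells. The symbols $\langle\cdot,\cdot\rangle$ and $\circ$ denote the entrywise scalar product and the entrywise product.

The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the operator norm, the Frobenius norm, the sum of the singular values and the sum of the absolute values of the entries.

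The matrix $A\otimes B$ has entry $a_{ih}b_{jl}$ at $((i,j),(h,l))$. Thus $\sum_{e,f}U_eV_f(A\otimes B)_{ef}=\langle A,UBV^T\rangle$.

For sets of cells $S,T$, the matrix $Y_{S\times T}$ is $Y$ with all entries outside $S\times T$ replaced by zero.

The letter $K$ denotes positive absolute constants, whose value may change from one occurrence to the next. Running times omit a factor polynomial in the length of the rational data.

## 2. Results on random matrices and semidefinite formulations

Four known results will be used.

RESULT 1 (see Vershynin 2018, Section 4.4).
Let $W$ be symmetric of order $n$, with zero diagonal and independent centered entries in $[-1,1]$ above the diagonal. Then $\|W\|\le K\sqrt n$ with probability at least $1-e^{-n}$.

RESULT 2 (bounded differences; McDiarmid 1989).
Let $g$ be a function of $N$ independent variables which changes by at most $\Delta$ when one variable changes. Then $\Pr(|g-Eg|>t)\le2\exp(-2t^2/(N\Delta^2))$.

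RESULT 3 (Hanson-Wright inequality; Rudelson and Vershynin 2013).
Let $w$ have independent centered coordinates in $[-1,1]$. For every matrix $Q$,

$$\Pr\left(|w^TQw-E\,w^TQw|>t\right)\le2\exp\left(-\frac1K\min\left\{\frac{t^2}{\|Q\|_F^2},\frac t{\|Q\|}\right\}\right).$$

RESULT 4 (Pelleriti and Pokutta 2026, Main Theorem 2, with $\Delta=1/4$ and $\eta=1/8$).
There is a constant $L$ such that, for every large $N$ divisible by 3, there is a system of $M=LN/3$ linear equations modulo 2 in $N$ unknowns, with three unknowns per equation and $L$ equations per unknown, and a set of right-hand sides with the following properties.

- For each of these right-hand sides, every assignment violates more than $M/4$ equations.
- Let $\mathcal S$ be defined by linear equations and a linear matrix inequality of order $s$, and choose a point $p_\xi\in\mathcal S$ for each assignment $\xi$. Suppose that, for each of these right-hand sides, some affine function is at least $M/8$ on $\mathcal S$ and equals at each $p_\xi$ the number of equations violated by $\xi$. Then $s\ge e^{\Omega(N)}$.

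Result 4 is needed only for Theorem 2 a).

## 3. A family of valid inequalities

DEFINITION 1.
Let $0\le d\le n-2$. Take a variable $z_m$ for each set $m$ of at most $d+2$ cells, with $z_m=0$ when $m$ is not a partial assignment. The set $R_n^d$ is defined by

$$z_\emptyset=1,\qquad z\ge0,\qquad\sum_{e\in\lambda}z_{m\cup\{e\}}=z_m\quad(|m|\le d+1,\ \lambda\text{ a line}),\tag{1}$$

$$\sum_{e,f}u_eu_f\,z_{m\cup\{e,f\}}\ge0\quad(|m|\le d,\ u\in\mathbb R^{n^2}).\tag{2}$$

For $z\in R_n^d$, put $x_e=z_{\{e\}}$, $Y_{ef}=z_{\{e,f\}}$ and $\Gamma=Y-xx^T$. We write $X$ for $x$ viewed as a doubly stochastic matrix. Finally,

$$val(z)=\langle c,X\rangle+\langle Y,A\otimes B\rangle,\qquad LB_d=\min_{z\in R_n^d}val(z).$$

With $F(X)=\langle c,X\rangle+\langle A,XBX^T\rangle$, we have

$$val(z)=F(X)+\langle\Gamma,A\otimes B\rangle.\tag{3}$$

The construction is standard. The constraints (1) are those of Sherali and Adams, and for $d=0$ they are those of Adams and Johnson. The set $R_n^0$ is the doubly nonnegative relaxation (see Povh and Rendl 2009). The inequalities (2) belong to the block-diagonal form, studied by Gvozdenović, Laurent and Vallentin (2009), of the hierarchy of Lasserre (2001).

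PROPOSITION 1.
We have $LB_d\le OPT$. The inequalities (2) can be separated in time $n^{O(d+1)}$. In time of the same form, one finds a rational point $z\in R_n^d$ with $val(z)\le LB_d+1$.

PROOF.
View a permutation $\sigma$ as a set of cells. Put $z_m=1$ if $m\subseteq\sigma$ and $z_m=0$ otherwise. This point satisfies (1), its value is $cost(\sigma)$, and the left side of (2) is $z_m(\sum_{e\in\sigma}u_e)^2$. Hence $LB_d\le OPT$.

For given $m$, (2) says that the matrix $(z_{m\cup\{e,f\}})_{e,f}$ is positive semidefinite. Symmetric Gaussian elimination either confirms this or produces a violating vector $u$.

To optimize, we need an interior point. Let $\bar z$ be the average of the points of all permutations, and let $m$ be a partial assignment with $|m|\le d$. At $\bar z$, the kernel of the matrix of $m$ consists of the vectors $u$ with $\sum_{e\in\sigma}u_e=0$ for all $\sigma\supseteq m$. On the rows and columns not used by $m$, such a vector has the form $u_{ij}=\alpha_i+\beta_j$, with $\sum\alpha_i+\sum\beta_j+\sum_{e\in m}u_e=0$. The equations of (1) therefore force it into the kernel at every point that satisfies them.

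Moreover, $\bar z$ is positive on all partial assignments and has encoding length $n^{O(d+1)}$. So, within the affine space of (1), the set $R_n^d$ contains a ball around $\bar z$ whose radius has encoding length $n^{O(d+1)}$. It is also contained in the unit cube. The ellipsoid method applies (Grötschel, Lovász and Schrijver 1988). □

REMARK 1. For $d\ge1$, the set $R_n^d$ satisfies all the facets $I_C$ and $I_L$. Each involves only three rows or three columns, and on these lines $z$ is a probability distribution on partial assignments.

DEFINITION 2.
Let $z\in R_n^d$. If $|m|\le d$ and $z_m>0$, the *conditioned point* $z^m\in R_n^{d-|m|}$ has coordinates $z^m_{m'}=z_{m\cup m'}/z_m$.

A *draw* of length $s\le d+2$ from $z$ is a random sequence of cells $(e_1,\dots,e_s)$, repetitions allowed, taken with probability $z_{\{e_1,\dots,e_s\}}/n^s$.

The following facts are immediate from (1).

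- A draw is exchangeable, and its initial segments are draws.
- Its rows are independent and uniform. Cells in distinct rows lie in distinct columns.
- Let $m$ be the set of the first $s\le d$ cells. Given these cells, the following ones form a draw from $z^m$. In particular $E\,Y(z^m)=Y(z)$ and $E\,val(z^m)=val(z)$.

We also have $0\preceq\Gamma\preceq Y$. Indeed, if $r$ is the indicator vector of a line, then $Yr=x$ and $r^Tx=1$. Applying (2) with $m=\emptyset$ to $u-(u^Tx)r$ gives $u^T\Gamma u\ge0$.

## 4. The gap for random distances

By (3), we have two tasks: to make $\langle\Gamma,A\otimes B\rangle$ small by conditioning, and to round $X$.

Throughout this section, $k_0$ is a sufficiently large absolute constant, $k$ is an integer, and

$$k_0\le k\le n^{1/10},\qquad\theta=4\sqrt{\frac{\ln k}{k}},\qquad p=k^{-7}.$$

DEFINITION 3.
An $n\times n$ matrix is *sparse* if it has at most $pn^2$ nonzero entries. A random matrix $U$ is *admissible* if all its realizations are sparse and

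$$E\,UU^T\preceq I,\qquad E\operatorname{tr}\left((UU^T)^2\right)\le3n.$$

The support may vary between realizations, so a mixture of admissible random matrices is admissible. For jointly distributed $U,V$, let $Z(U,V)$ be the matrix with entries $E[U_eV_f]$.

LEMMA 1.
Let $W$ be as in Result 1. With probability at least $1-\exp(-n^{1/4})$, it has the three following properties.

a) $\|W\|\le K\sqrt n$.

b) For all distinct $l_1,\dots,l_k$ and all $\gamma\in[-1,1]^k$, at most $pn$ indices $j$ satisfy $\left|\frac1k\sum_r\gamma_rw_{jl_r}\right|>\theta$.

c) For all jointly distributed admissible $U,V$,

$$\|E\,UWV^T\|_F\le\sqrt2\,\|Z(U,V)\|_F+Kn/\sqrt k.$$

In c), the matrix $W$ is held fixed in the expectation, and the law of $(U,V)$ may depend on it.

PROOF.
a) This is Result 1.

b) Rounding the coordinates of $\gamma$ to multiples of $1/k$ changes the average by at most $1/k$. Fix a rounded $\gamma$ and the indices $l_r$. For $j\notin\{l_1,\dots,l_k\}$, consider the event that the average exceeds $\theta-1/k$ in absolute value. These events are independent. By Result 2, each has probability at most

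$$2\exp\left(-k(\theta-1/k)^2/2\right)\le6k^{-8}.$$

The probability that at least $pn/2$ of them occur is at most $(12e/k)^{pn/2}\le e^{-pn/2}$, and $pn\ge n^{3/10}$. There are at most $(n(2k+1))^k\le\exp(2n^{1/10}\ln n)$ choices of $\gamma$ and of the $l_r$. Since $k\le pn/2$, property b) fails with probability at most $\exp(-n^{3/10}/3)$.

c) We first prove a uniform estimate for matrices of bounded norm, and then truncate.

Let $W'$ be an independent copy of $W$, and let $E'$ denote expectation over $W'$. Let $E_{jl}$ be the matrix units. Every linear map $\Phi$ on matrices satisfies

$$E'\|\Phi(W')\|_F^2\le\sum_{j<l}\|\Phi(E_{jl}+E_{lj})\|_F^2\le2\sum_{j,l}\|\Phi(E_{jl})\|_F^2.\tag{4}$$

Let $\pi(U)$ be obtained from $U$ by replacing each singular value $s$ by $\min(s,\sqrt k)$. This is the Euclidean projection on an operator-norm ball, so it does not increase Frobenius distances. Put

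$$\mathcal K=\{\pi(U):\ U\text{ sparse},\ \|U\|_F\le\sqrt{kn}\}.$$

For each of the at most $(e/p)^{pn^2}$ maximal supports, take a net of mesh $k^{-5/2}\sqrt n$ in the Frobenius ball of radius $\sqrt{kn}$, with at most $(3k^3)^{pn^2}$ points. The images under $\pi$ form a net $\mathcal N$ of $\mathcal K$ with the same mesh, and $\ln|\mathcal N|\le Kn^2k^{-7}\ln k$.

For $U_1,V_1,U_2,V_2\in\mathcal K$, consider

$$q(W)=\langle U_1WV_1^T,U_2WV_2^T\rangle.$$

As a quadratic form in the entries of $W$ above the diagonal, it has operator norm at most $2k^2$, hence Frobenius norm at most $2k^2n$. By Result 3, it deviates from its mean by more than $n^2/k$ with probability at most $2\exp(-n^2/(Kk^6))$. For $k\ge k_0$, a union bound shows that no such deviation occurs on $\mathcal N^4$, except with probability $e^{-n}$.

Replace one of the four matrices by its nearest point of $\mathcal N$. Under a), the factor containing it changes by at most $Kn/k^2$ in Frobenius norm. With $W'$ in place of $W$, the same bound holds in quadratic mean, by (4). The other factor always has Frobenius norm at most $kn$. Consequently, on all of $\mathcal K^4$,

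$$q(W)\le E'q(W')+Kn^2/k.\tag{5}$$

Let $(U_0,V_0)$ be any random pair with values in $\mathcal K^2$. Average (5) over two independent copies of this pair, and apply (4) to $\Phi(N)=E\,U_0NV_0^T$. This gives

$$\|E\,U_0WV_0^T\|_F^2\le2\|Z(U_0,V_0)\|_F^2+Kn^2/k.\tag{6}$$

Now let $U,V$ be admissible. Put $U_0=\pi(U)$ if $\|U\|_F\le\sqrt{kn}$ and $U_0=0$ otherwise, and define $V_0$ likewise. In both cases,

$$U_0U_0^T\preceq UU^T,\qquad\|U-U_0\|_F^2\le\tfrac1k\operatorname{tr}\left((UU^T)^2\right).$$

In the second case this uses $\|U\|_F^4\le n\operatorname{tr}((UU^T)^2)$. Thus $E\|U-U_0\|_F^2\le3n/k$, and the same holds for $V$. As $E\|U\|_F^2$ and $E\|V\|_F^2$ are at most $n$,

$$\|Z(U,V)-Z(U_0,V_0)\|_F\le2\sqrt3\,n/\sqrt k.\tag{7}$$

If $E\,VV^T\preceq I$, every random matrix $P$ satisfies $\|E\,PV^T\|_F\le(E\|P\|_F^2)^{1/2}$. Indeed, $\langle N,PV^T\rangle=\langle NV,P\rangle$ and $E\|NV\|_F^2\le\|N\|_F^2$ for each fixed $N$. Apply this to the first term, and to the transpose of the second term, of

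$$UWV^T-U_0WV_0^T=(U-U_0)WV^T+U_0W(V-V_0)^T.$$

The expectation of this difference has Frobenius norm at most $2\|W\|\sqrt{3n/k}\le Kn/\sqrt k$. With (6) and (7), this proves c).

The three failure probabilities sum to at most $\exp(-n^{1/4})$, since $n\ge k_0^{10}$. □

The next lemma produces admissible matrices from points of the relaxation.

LEMMA 2.
Let $z\in R_n^0$, and let $G$ be a centered Gaussian matrix whose covariance is $Y$ or $\Gamma$. If $u$ is a fixed sparse matrix with entries in $[0,1]$, then $U=u\circ G$ is admissible.

PROOF.
Recall that $\Gamma\preceq Y$, and that $Y_{ef}=0$ for distinct cells of a line. For every vector $\xi$,

$$E\|U^T\xi\|^2\le\sum_j\sum_{i,h}\xi_i\xi_hu_{ij}u_{hj}Y_{(i,j)(h,j)}=\sum_{i,j}\xi_i^2u_{ij}^2x_{ij}\le\|\xi\|^2.$$

So $E\,UU^T\preceq I$, and in the same way $E\,U^TU\preceq I$.

Write $U=\sum_rg_rU_r$ with independent standard Gaussian variables $g_r$. Then

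$$E\operatorname{tr}\left((UU^T)^2\right)=\sum_{r,s}\left[\operatorname{tr}(U_rU_r^TU_sU_s^T)+\operatorname{tr}(U_rU_s^TU_sU_r^T)+\operatorname{tr}(U_rU_s^TU_rU_s^T)\right].$$

The first two sums are $\operatorname{tr}((E\,UU^T)^2)$ and $\operatorname{tr}((E\,U^TU)^2)$, each at most $n$. The third is at most the second, since $\operatorname{tr}(N^2)\le\operatorname{tr}(NN^T)$. □

In Lemmas 3 and 4, $W$ is a fixed matrix with the properties of Lemma 1, and $A$ is any matrix with entries in $[-1,1]$.

LEMMA 3.
For $z\in R_n^{2k}$ and all sets of cells $S,T$,

$$|\langle Y_{S\times T},A\otimes W\rangle|\le\sqrt2\,n\|Y_{S\times T}\|_F+K\theta n^2.$$

PROOF.
Let $\chi(t)$ be 0 for $|t|\le\theta$, 1 for $|t|\ge2\theta$, and affine in $|t|$ in between. We first note that exchangeable variables $\xi_0,\dots,\xi_k$ in $[-1,1]$ satisfy

$$\left|E\left[\xi_0\left(1-\chi\left(\tfrac1k\textstyle\sum_{r=1}^k\xi_r\right)\right)\right]\right|\le2\theta+\frac2{\theta k}\le3\theta.\tag{8}$$

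To see this, replace the argument of $\chi$ by the mean $\bar\xi$ of all $k+1$ variables. This changes $\chi$ by at most $2/(\theta k)$. By exchangeability, the expectation becomes $E[\bar\xi(1-\chi(\bar\xi))]$, which is at most $2\theta$ in absolute value.

Put $N=(A\otimes W)_{S\times T}$ and take a draw $(s_1,\dots,s_k,t_1,\dots,t_k,e,f)$ from $z$. The quantity to bound is $n^2|E\,N_{ef}|$. For every cell $g$, define

$$u_g=\chi\Big(\frac1k\sum_rN_{gs_r}\Big),\qquad v_g=\chi\Big(\frac1k\sum_ru_{t_r}N_{t_rg}\Big).$$

The matrix $u$ depends only on the $s_r$ and vanishes outside $S$. The matrix $v$ depends only on the $s_r$ and the $t_r$ and vanishes outside $T$.

Given $e$, the cells $f,s_1,\dots,s_k$ are exchangeable. Given $f$ and the $s_r$, the cells $e,t_1,\dots,t_k$ are exchangeable. Two applications of (8) give

$$|E[(1-u_e)N_{ef}]|\le3\theta,\qquad|E[u_e(1-v_f)N_{ef}]|\le3\theta.$$

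With probability at least $1-2k^2/n\ge1-\theta$, the first $2k$ cells have distinct rows, and therefore distinct columns. When this fails, redefine $u=v=0$. Then

$$\left|E\,N_{ef}-E[u_ev_f(A\otimes W)_{ef}]\right|\le7\theta.\tag{9}$$

The matrices $u$ and $v$ are now always sparse. Write $s_r=(h_r,l_r)$. For $(i,j)\in S$, the argument defining $u_{ij}$ is $\frac1k\sum_r\gamma_rw_{jl_r}$, where $\gamma_r$ is $a_{ih_r}$ if $s_r\in T$ and 0 otherwise. The vector $\gamma$ does not depend on $j$. By Lemma 1 b), each row of $u$ has at most $pn$ nonzero entries. The same argument applies to row $h$ of $v$, with $t_r=(i_r,j_r)$ and $\gamma_r=u_{t_r}a_{i_rh}$.

Let $m$ be the set of the first $2k$ cells. Given these cells, take a centered Gaussian matrix $G$ of covariance $Y(z^m)$, which exists by (2). Put $U=u\circ G$ and $V=v\circ G$. By Lemma 2, they are mixtures of admissible matrices, hence admissible.

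For cells $g,g'$ we have $Z(U,V)_{gg'}=E[u_gv_{g'}Y(z^m)_{gg'}]$. Since $Y(z^m)$ has nonnegative entries and mean $Y$,

$$0\le Z(U,V)\le Y_{S\times T}\quad\text{entrywise}.$$

Given the first $2k$ cells, the pair $(e,f)$ has law $Y(z^m)/n^2$. Therefore

$$n^2E[u_ev_f(A\otimes W)_{ef}]=\langle Z(U,V),A\otimes W\rangle=\langle A,E\,UWV^T\rangle.$$

We conclude with $\|A\|_F\le n$, Lemma 1 c) and (9). □

LEMMA 4.
For $z\in R_n^{2k}$,

$$|\langle\Gamma,A\otimes W\rangle|\le Kn\|\Gamma\|_F+K\theta n^2.$$

PROOF.
Let $H$ be the set of cells with $x_e>1/k$, and let $J$ be its complement. Split $X=X_H+X_J$ accordingly. Then

$$|H|\le kn\le pn^2,\qquad\|X_J\|_F^2\le n/k,\qquad\|X\|_F^2\le n.$$

Both $X_H$ and $X_J$ are doubly substochastic, so their operator norms are at most 1.

For the block $H\times H$, take $G$ of covariance $\Gamma$, and let $U=V$ be its restriction to $H$. Lemmas 2 and 1 c) give

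$$|\langle\Gamma_{H\times H},A\otimes W\rangle|\le\sqrt2\,n\|\Gamma\|_F+Kn^2/\sqrt k.$$

In each of the three other blocks $S\times T$, one of $S,T$ is $J$. Hence

$$\|Y_{S\times T}\|_F\le\|\Gamma\|_F+\|X_S\|_F\|X_T\|_F\le\|\Gamma\|_F+n/\sqrt k,$$

$$|\langle A,X_SWX_T^T\rangle|\le n\|W\|\,\|X_J\|_F\le Kn^2/\sqrt k.$$

Since $\langle\Gamma_{S\times T},A\otimes W\rangle=\langle Y_{S\times T},A\otimes W\rangle-\langle A,X_SWX_T^T\rangle$, Lemma 3 completes the proof. □

LEMMA 5.
Let $z\in R_n^{3k}$. Choose $t$ uniformly in $\{0,\dots,k-1\}$, let $m$ be the set of cells of a draw of length $t$, and put $\Gamma^m=\Gamma(z^m)$. Then

$$E\|\Gamma^m\|_F\le n/\sqrt k.$$

Moreover, if $A$ has entries in $[-1,1]$ and $B_0$ is symmetric, then

$$E|\langle\Gamma^m,A\otimes B_0\rangle|\le n\|B_0\|_*/\sqrt k.$$

PROOF.
Condition successively on the cells of a draw of length $k$. At a stage with current values $x,\Gamma$, the next cell is $e$ with probability $x_e/n$. The vector $x$ then changes by $\Gamma_e/x_e$, where $\Gamma_e$ is column $e$ of $\Gamma$. This change has mean zero. Cells with $x_e=0$ have $\Gamma_e=0$ and are omitted below.

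For a positive semidefinite matrix $Q$, the expected increase of $x^TQx$ at this stage is $D(Q)/n$, where

$$D(Q)=\sum_e\Gamma_e^TQ\,\Gamma_e/x_e.$$

Summing over the $k$ stages shows that, at the random stage $t$,

$$E\,D(Q)\le\frac nk\max\{x^TQx:\ X\text{ doubly stochastic}\}.\tag{10}$$

For $Q=I$, the maximum is $n$ and $D(I)\ge\|\Gamma\|_F^2$. This gives the first bound.

Let $P=(B_0^2)^{1/2}$ and $Q=I\otimes P$. Then $x^TQx=\operatorname{tr}(XPX^T)\le\operatorname{tr}P=\|B_0\|_*$. For every vector $\xi$, we have $|(B_0\xi)_j|\le(P_{jj}\,\xi^TP\xi)^{1/2}$. Apply this for each cell $e=(i,j)$ and each row $h$, with $\xi=(\Gamma_{e,(h,l)})_l$. The Cauchy-Schwarz inequality gives

$$|\langle\Gamma,A\otimes B_0\rangle|\le\Big(\sum_{i,j,h}x_{ij}P_{jj}\Big)^{1/2}D(Q)^{1/2}=\big(n\|B_0\|_*\,D(Q)\big)^{1/2}.$$

The second bound now follows from (10). □

The last lemma is a deterministic version of the merging procedure of Arora, Frieze and Kaplan (2002).

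LEMMA 6.
Given a normalized instance and a rational doubly stochastic matrix $X$, one finds in polynomial time a permutation $\sigma$ with $cost(\sigma)\le F(X)+Kn^{3/2}\ln n$.

PROOF.
On doubly substochastic matrices, the partial derivatives of $F$ lie in $[-3n,3n]$. Put $\tilde F(X)=F(X)+3n(n-\sum_ex_e)$. Its partial derivatives lie in $[-6n,0]$, and it equals $F$ on doubly stochastic matrices.

Write $X$ as a convex combination of at most $n^2$ permutations. We merge the terms two by two in $O(\ln n)$ rounds, keeping a convex combination of partial assignments.

Consider two terms $m,m'$ with weights $\mu,\mu'$. In the bipartite graph of rows and columns, their symmetric difference consists of paths and cycles with at most $2n$ cells in all. Delete at most $4\sqrt n$ of these cells so that every component has at most $\lceil\sqrt n\rceil$ cells. This increases $\tilde F$ by at most $24(\mu+\mu')n^{3/2}$.

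Treat the components $P$ in turn. Let $D$ be the indicator of $m\cap P$ minus that of $m'\cap P$. We make the two terms agree on $P$ by copying one onto the other, which adds either $\mu'D$ or $-\mu D$ to the current matrix. With weights proportional to $\mu$ and $\mu'$, the average increase of $\tilde F$ is

$$\mu\mu'\langle A,DBD^T\rangle\le\mu\mu'|P|^2.$$

We take the better of the two choices. As $\sum_P|P|^2\le2n\lceil\sqrt n\rceil$, a whole round increases $\tilde F$ by $O(n^{3/2})$.

One partial assignment remains at the end. Completing it to a permutation does not increase $\tilde F$. □

THEOREM 1.
Let $k_0\le k\le n^{1/10}$. There is a deterministic algorithm, running in time $n^{O(k)}$, which returns for every normalized instance a permutation $\sigma$ and a number $\beta\le LB_{3k}\le OPT$, with the following guarantee.

Let $\hat B$ be a symmetric random matrix with zero diagonal and independent entries in $[-1,1]$ above the diagonal, such that $\|E\hat B\|_*\le\kappa n$. With probability at least $1-\exp(-n^{1/4})$, simultaneously for all normalized instances $(A,B,c)$,

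$$cost(\sigma)-\beta\le K\,\frac{\kappa+\sqrt{\ln k}}{\sqrt k}\,n^2+2\|B-\hat B\|_1.$$

In particular, the same bound holds for $OPT-LB_{3k}$.

PROOF.
The algorithm computes $z\in R_n^{3k}$ as in Proposition 1 and puts $\beta=val(z)-1$. Among the sets $m$ with $|m|<k$ and $z_m>0$, it selects one minimizing $F(X(z^m))$. It then applies Lemma 6 to this matrix.

Write $B=B_0+2W+(B-\hat B)$, with $B_0=E\hat B$ and $W=(\hat B-B_0)/2$. Assume that $W$ has the properties of Lemma 1. This event does not involve the instance.

Take $m$ at random as in Lemma 5. The point $z^m$ satisfies the constraints of $R_n^{2k}$. Lemmas 4 and 5 give

$$E|\langle\Gamma^m,A\otimes W\rangle|\le K\theta n^2,\qquad E|\langle\Gamma^m,A\otimes B_0\rangle|\le\kappa n^2/\sqrt k.$$

For fixed columns $j,l$, the entries of $Y$ sum to 1 over the rows $i,h$, and so do those of $xx^T$. Hence

$$|\langle\Gamma^m,A\otimes(B-\hat B)\rangle|\le2\|B-\hat B\|_1.$$

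By (3) and $E\,val(z^m)=val(z)$,

$$E\,F(X(z^m))\le val(z)+K\theta n^2+\kappa n^2/\sqrt k+2\|B-\hat B\|_1.$$

The selected set $m$ does at least as well as this average. The remaining error $1+Kn^{3/2}\ln n$ is $O(n^2/\sqrt k)$, since $k\le n^{1/10}$. ∎

For $B=\hat B$ and fixed $0<\varepsilon\le1/2$, the error is therefore at most $\varepsilon n^2$ with $k=O(\varepsilon^{-2}(\kappa^2+\log(1/\varepsilon)))$ and $n\ge k^{10}$.

REMARK 2. If the distances are identically distributed, $\kappa=2$ is suitable. It is also suitable when $E\hat B$ is a matrix of Euclidean or Manhattan distances, in any dimension. Such a matrix is of negative type, so it has at most one positive eigenvalue. Its trace is zero, so its nuclear norm is twice this eigenvalue, which is at most $n$.

REMARK 3. For independent flows and distances uniform on $[0,1]$, the optimum is asymptotic to $n^2/4$. For each fixed $\varepsilon>0$, a fixed $d$ thus gives $LB_d\ge(1-\varepsilon)OPT$ with probability tending to 1. The ratio for the Gilmore-Lawler bound tends to $2/3$.

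COROLLARY 1.
Fix $0<\varepsilon\le1/2$ and let $n$ be large. For all but a fraction $\exp(-n^{1/4})$ of the labeled graphs $G$ on $n$ vertices, the edit distance from $G$ to every graph $H$ on $n$ vertices is computed within $\varepsilon n^2$, in deterministic time $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.

PROOF.
Encode edges by $1$ and non-edges by $-1$. Let $B=\hat B$ encode $G$, let $-A$ encode $H$, and put $c=0$. Then $cost(\sigma)+n(n-1)$ is four times the number of pairs on which the two graphs disagree under $\sigma$. Apply Theorem 1 with $\kappa=0$. □

COROLLARY 2.
Fix $0<\rho\le1$, $0<\varepsilon\le1/2$ and $\delta\ge0$. Let $G$ be a uniformly random graph on $n$ vertices. Obtain $H$ by relabeling $G$ with a hidden permutation $\tau$ and flipping each pair independently with probability $(1-\rho)/2$. An adversary who knows $G$, $H$ and $\tau$ then changes at most $\delta n^2$ pairs in each graph.

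With probability tending to 1, the algorithm of Corollary 1, applied to the changed graphs, returns a permutation that differs from $\tau$ on at most $(\varepsilon+24\delta+o(1))n/\rho$ vertices.

PROOF.
Let $f$ be the cost function before the changes, and let $\hat B$ encode the unchanged $G$. The changes alter every cost by at most $8\delta n^2$, and $2\|B-\hat B\|_1\le8\delta n^2$. By Theorem 1,

$$f(\sigma)\le f(\tau)+(\varepsilon+24\delta)n^2.$$

For a fixed permutation $\sigma'$, the value $f(\sigma')$ depends on $n(n-1)$ independent signs, each with effect at most 8. By Result 2 and a union bound, all $n!$ values are within $o(n^2)$ of their means with probability tending to 1.

We have $Ef(\tau)=-\rho n(n-1)$. If $\sigma'$ agrees with $\tau$ on $r$ vertices, at most $r(r-1)/2+n/2$ unordered pairs have the same image under both. So

$$Ef(\sigma')-Ef(\tau)\ge\rho\big(n(n-1)-r(r-1)-n\big)\ge\rho\big((n-r)(n-1)-n\big).$$

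Comparing the two estimates gives the bound on $n-r$ for $\sigma$. □

## 5. Arbitrary distances

We now show that the assumption on the distances cannot be removed. The reduction groups Boolean variables into blocks of size about $\sqrt N$, in the spirit of the birthday repetition of Aaronson, Impagliazzo and Moshkovitz (2014).

LEMMA 7.
Fix $L$. Let $g:\{0,1\}^N\to\mathbb Z$ be a sum of 0-1 valued terms, each depending on at most three variables, with every variable occurring in at most $L$ terms. In time $2^{O(\sqrt N)}$, one constructs a normalized instance of order $n=2^{\Theta(\sqrt N)}$ and numbers $\mu_0$ and $\mu=\Omega(n^2/N)$ such that

$$OPT=\mu_0+\mu\min g.$$

Moreover, there are permutations $\sigma_\xi$ with $cost(\sigma_\xi)=\mu_0+\mu g(\xi)$ for all $\xi\in\{0,1\}^N$. The order $n$, the matrix $B$ and the $\sigma_\xi$ depend only on the sets of variables of the terms.

PROOF.
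We first make $g$ quadratic, following Rosenberg (1975). The cubic coefficient of a term in $\xi_1,\xi_2,\xi_3$ is at most 4 in absolute value. Introduce a new variable $\omega$, replace $\xi_1\xi_2\xi_3$ by $\omega\xi_3$, and add

$$4(\xi_1\xi_2-2\omega\xi_1-2\omega\xi_2+3\omega).$$

This penalty is zero when $\omega=\xi_1\xi_2$ and at least 4 otherwise. The minimum is unchanged, and the correct values of the new variables give $g(\xi)$. In variables $t_u=\pm1$, the new function is

$$\tilde g(t)=g_0+\sum_u\ell_ut_u+\sum_{uv\in\mathcal E}q_{uv}t_ut_v.$$

The graph $\mathcal E$ joins variables belonging to a common term. It has $N'=O(N)$ vertices and bounded maximum degree $\Delta$, and the coefficients $\ell_u,q_{uv}$ are bounded.

Put $s=\lceil\sqrt{N'}\rceil$ and $r=(\Delta^2+1)(s+1)$. We partition the variables into $r$ classes of size at most $s$, with no edge inside a class and at most one edge between any two classes. This is done greedily. A new variable must avoid:

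- at most $s$ full classes;
- at most $\Delta^2$ classes of variables within distance 2;
- at most $\Delta^2s$ classes already joined to the class of one of its neighbors.

Complete every class to size $s$ with unused variables.

Facilities and locations are the pairs $(S,\zeta)$, where $S$ is a class and $\zeta\in\{\pm1\}^S$. Thus $n=r2^s$. If an edge $uv$ joins $u\in S$ to $v\in S'$, put

$$b_{(S,\zeta)(S',\zeta')}=\zeta_u\zeta'_v,\qquad a_{(S,\zeta)(S',\zeta')}=\tfrac12\eta\,q_{uv}\zeta_u\zeta'_v.$$

All other flows and distances are zero. Placing $(S,\zeta)$ at $(S,\zeta')$ costs $\eta\frac nr\sum_{u\in S}\ell_u\zeta_u\zeta'_u$, and placing it in another class costs $n$. The constant $\eta>0$ is chosen so that all flows are at most $1/8$, and all placement costs within a class at most $n/2$, in absolute value.

Suppose that a permutation sends $\nu$ facilities outside their classes. Reassign just these facilities within their own classes. The linear cost decreases by at least $\nu n/2$, and the quadratic cost increases by at most $\nu n/2$. So some optimal permutation preserves the classes.

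For a permutation that preserves the classes and $u\in S$, let $t_u\in[-1,1]$ be the average of $\zeta_u\zeta'_u$ over its assignments $(S,\zeta)\mapsto(S,\zeta')$. Its cost is

$$\eta(n/r)^2(\tilde g(t)-g_0).$$

As $\tilde g$ is multilinear, its minimum on the cube is attained at a sign vector. Every sign vector $t$ is realized by the permutation $\zeta'_u=t_u\zeta_u$. The lemma follows with $\mu=\eta n^2/r^2$ and $\mu_0=-\mu g_0$. □

A *semidefinite relaxation of size $s$* of $P_n$ is a set containing $P_n$ which is the linear image of a set defined by linear equations and a linear matrix inequality of order $s$. Linear relaxations are a special case.

We also use the Gap Exponential Time Hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017) in its bounded-occurrence form. It states that, for some $L$ and $\delta>0$, no algorithm running in time $2^{o(N)}$ distinguishes satisfiable 3-CNF formulas, with $N$ variables each occurring at most $L$ times, from those in which every assignment violates at least $\delta N$ clauses.

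THEOREM 2.
a) There is $\varepsilon_0>0$ such that, for infinitely many $n$, every semidefinite relaxation of $P_n$ whose bound is within $\varepsilon_0n^2$ of the optimum on all normalized instances has size $n^{\Omega(\log n)}$.

b) Under the Gap Exponential Time Hypothesis, there is $\varepsilon_1>0$ such that no algorithm running in time $n^{o(\log n)}$ approximates the optimum of all normalized instances within $\varepsilon_1n^2$.

PROOF.
a) Apply Lemma 7 to the number of violated equations in Result 4. The permutations $\sigma_\xi$ do not depend on the right-hand side. Let $p_\xi$ be a preimage, in the set defining the relaxation, of the vertex of $\sigma_\xi$.

Subtract $\mu_0$ from the linearized cost and divide by $\mu$. The resulting affine function counts the violated equations at each $p_\xi$. On the whole set it is at least $M/4-\varepsilon_0n^2/\mu$, which exceeds $M/8$ for small $\varepsilon_0$. By Result 4, the size is at least $e^{\Omega(N)}=n^{\Omega(\log n)}$.

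b) Apply Lemma 7 to the number of violated clauses. The optimum is either $\mu_0$ or at least $\mu_0+\mu\delta N=\mu_0+\Omega(n^2)$. For small $\varepsilon_1$, the algorithm would distinguish the two cases in time $n^{o(\log n)}=2^{o(N)}$. ∎

## 6. Conclusion

For normalized instances and a small fixed additive error $\varepsilon n^2$, we have proved the following.

- If the distances are independent and their expectation has nuclear norm $O(n)$, a polynomially separable family of inequalities attains this error with probability tending to 1, for all flows and linear costs at once. Its solution can be rounded in polynomial time.
- If the distances are arbitrary, no linear or semidefinite relaxation of polynomial size attains it.

The guarantee is additive, so it says little about instances with sparse flows. The degree of the polynomial is also far too large for direct computation. We do not know whether the dependence $\varepsilon^{-2}\log(1/\varepsilon)$ is best possible. Another open question is how much of the gap is closed, at practical sizes, by generating inequalities (2) for sets $m$ of one or two cells.

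## References

S. Aaronson, R. Impagliazzo, D. Moshkovitz. *AM with multiple Merlins*. Proceedings of CCC (2014).

W.P. Adams, T.A. Johnson. *Improved linear programming-based lower bounds for the quadratic assignment problem*. DIMACS Series in Discrete Mathematics and Theoretical Computer Science 16 (1994) 43-75.

N. Alon, M. Krivelevich, B. Sudakov. *Finding a large hidden clique in a random graph*. Random Structures and Algorithms 13 (1998) 457-466.

S. Arora, A. Frieze, H. Kaplan. *A new rounding procedure for the assignment problem with applications to dense graph arrangement problems*. Mathematical Programming 92 (2002) 1-36.

L. Babai, P. Erdős, S.M. Selkow. *Random graph isomorphism*. SIAM Journal on Computing 9 (1980) 628-635.

B. Barak, P. Raghavendra, D. Steurer. *Rounding semidefinite programming hierarchies via global correlation*. Proceedings of FOCS (2011).

R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. *A simple proof of the restricted isometry property for random matrices*. Constructive Approximation 28 (2008) 253-263.

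A. Billionnet, S. Elloumi, A. Faye. *The quadratic assignment polytope*. Manuscript, CEDRIC.

R.E. Burkard, U. Fincke. *The asymptotic probabilistic behaviour of quadratic sum assignment problems*. Zeitschrift für Operations Research 27 (1983) 73-81.

A. Dahan, M. Grohe, D. Neuen, T. Novotny. *Robust graph isomorphism, quadratic assignment and VC dimension*. Preprint (2026).

J. Ding, Z. Li. *A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation*. Preprint (2023).

I. Dinur. *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*. ECCC report TR16-128 (2016).

M.E. Dyer, A.M. Frieze, C.J.H. McDiarmid. *On linear programs with random costs*. Mathematical Programming 35 (1986) 3-16.

J.B.G. Frenk, M. van Houweninge, A.H.G. Rinnooy Kan. *Asymptotic properties of the quadratic assignment problem*. Mathematics of Operations Research 10 (1985) 100-116.

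P.C. Gilmore. *Optimal and suboptimal algorithms for the quadratic assignment problem*. SIAM J. Appl. Math. 10 (1962) 305-313.

M. Grötschel, L. Lovász, A. Schrijver. *Geometric algorithms and combinatorial optimization*. Springer (1988).

N. Gvozdenović, M. Laurent, F. Vallentin. *Block-diagonal semidefinite programming hierarchies for 0/1 programming*. Operations Research Letters 37 (2009) 27-31.

J.B. Lasserre. *An explicit exact SDP relaxation for nonlinear 0-1 programs*. Proceedings of IPCO (2001).

E.L. Lawler. *The quadratic assignment problem*. Management Science 9 (1963) 586-599.

Y. Li, P.M. Pardalos, K.G. Ramakrishnan, M.G.C. Resende. *Lower bounds for the quadratic assignment problem*. Annals of Operations Research 50 (1994) 387-410.

Z. Li. *Robust random graph matching in Gaussian models via vector approximate message passing*. Proceedings of COLT (2025).

P. Manurangsi, P. Raghavendra. *A birthday repetition theorem and complexity of approximating dense CSPs*. Proceedings of ICALP (2017).

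C. McDiarmid. *On the method of bounded differences*. Surveys in Combinatorics, Cambridge University Press (1989) 148-188.

A. Naor, O. Regev, T. Vidick. *Efficient rounding for the noncommutative Grothendieck inequality*. Theory of Computing 10 (2014) 257-295.

N. Pelleriti, S. Pokutta. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*. arXiv:2612.35578 (2026).

J. Povh, F. Rendl. *Copositive and semidefinite relaxations of the quadratic assignment problem*. Discrete Optimization 6 (2009) 231-241.

P. Raghavendra, N. Tan. *Approximating CSPs with global cardinality constraints using SDP hierarchies*. Proceedings of SODA (2012).

I.G. Rosenberg. *Reduction of bivalent maximization to the quadratic case*. Cahiers du Centre d'Études de Recherche Opérationnelle 17 (1975) 71-74.

M. Rudelson, R. Vershynin. *Hanson-Wright inequality and sub-gaussian concentration*. Electronic Communications in Probability 18 (2013), no. 82.

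H.D. Sherali, W.P. Adams. *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*. SIAM Journal on Discrete Mathematics 3 (1990) 411-430.

R. Vershynin. *High-dimensional probability*. Cambridge University Press (2018).

Y. Yoshida, Y. Zhou. *Approximation schemes via Sherali-Adams hierarchy for dense constraint satisfaction problems and assignment problems*. Proceedings of ITCS (2014).
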